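# A Quantum Communication Advantage for Clustered and Compressed Secure Aggregation without an Honest Majority

Claude

*Autonomous unpublished manuscript*

***Abstract*—In clustered secure aggregation, a server learns the gradient sum of each of $K$ clusters while cluster identities stay hidden. Counting offline traffic, existing single-server information-theoretic frameworks cost each user at least order $Kd$ symbols for a gradient of dimension $d$. We show that an untrusted server that sends quantum states can remove the factor $K$. With $N$ users, $T$ colluders and $K\le N-T$, each user exchanges $O(d)$ symbols plus a term independent of $d$. Privacy is statistical and holds against an unbounded coalition that deviates arbitrarily. We assume noiseless quantum links, trusted user devices and classical broadcast, but no dealer or shared keys. For $N/2\le T\le N-2$ and the same $K$, every classical protocol without trusted setup needs $\Omega(Kd)$ symbols per user on average. The construction extends to any public compression rule. For one-hot vectors of length $N/2$ and $T=N/2$, the average cost per user, with broadcasts counted once, is polylogarithmic in $N$, against $\Omega(N)$ classically. These results assume no dropouts. A second framework tolerates $D$ online dropouts at leading cost $O(Nd/(N-T-D))$ per user, if private peer links exist and the coalition follows the classical steps outside the quantum subprotocol.**

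***Index Terms*—Clustered federated learning, secure aggregation, quantum communication, coded computing.**

## I. Introduction

Clustered federated learning (FL) trains one model for each group of users with similar data [2]. Secure aggregation (SA) protects local updates by disclosing only their sum [3]. Since group membership is also sensitive, Sami and Güler [1] introduced single-server SA frameworks that hide both the gradients and the cluster identities.

This protection is expensive. Each user contributes one gradient of dimension $d$, but in all three frameworks of [1] it sends at least order $Kd$ symbols. An offline phase changes when that cost is paid, but does not reduce it. The same problem arises with gradient compression. Secure aggregation of sparsified gradients has an offline cost that scales with the uncompressed dimension, and the remedy suggested in [4] is to settle for computational security. This leads to our question:

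- *Can information-theoretic SA work at the size of the compressed updates, with all setup traffic counted, when most users may collude with the server?*

We show that the answer depends on whether communication is classical or quantum. The difficulty lies in the masks. Each user should receive a short mask, while the server should learn only the sum of their long expansions. A classical server that chooses the masks can remember them. A quantum server can send them in superposition and keep only the sum, and the users can test whether it kept anything else.

Our contributions are the following. The quantum results assume noiseless links from the server, trusted user devices and classical broadcast. They have error $2^{-\lambda}$.

- **Hidden clusters.** Without dropouts and for $K\le N-T$, each user sends and receives $O(d)$ symbols plus a term independent of $d$ (Theorem 3). Privacy holds even if the server and the $T$ colluders deviate arbitrarily.
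- **Arbitrary compression.** Suppose each update is any public function of an $n$-bit string, nobody drops out, and a constant fraction of users is honest. Then the average cost per user is polynomial in $n$, $\lambda$, $\log N$ and the symbol length, whatever the dimension of the update (Theorem 4). Here broadcasts are counted once and computation is unrestricted.
- **Dropouts.** For $K\le N-T$, the factor $K$ is also saved when users drop out online (Theorem 5). This needs private peer links, and the coalition must be passive outside the quantum subprotocol.

To show that quantum communication is responsible for the gain, we include a lower bound for classical protocols without trusted setup or an honest majority (Theorem 6). The gap reaches a factor of order $N$ for long gradients. For short inputs, the gap in average cost is exponential in the input length (Corollary 1).

## II. Related Works

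The limits of classical SA for a single dense sum have been studied with a dealer [5], with user-generated keys [6], and with general interaction [7], [8]. In particular, the optimal total key-distribution rate in [6] is $N(N-1)/(N-T)$. Distributed point functions compress shares of one-hot vectors, but without an honest majority they require one-way functions [9]. Lower bounds for secure computation appear in [10], [11]. Our classical bound follows [10] in combining a cut argument with changes of input that privacy makes undetectable.

On the quantum side, verified GHZ states give secure summation [12], [13], anonymous conferencing [14] and gradient aggregation [15], [16]. They can save the factor $N/(N-T)$ above, which matters when almost everyone colludes. However, they use one state per coordinate of the dense vector, so their cost here remains $Kd$. The clusters in [16] are aggregation groups rather than hidden labels. Entangled states have also been used to supply multiplication triples [17]. Quantum communication does not make general secure computation possible without an honest majority [18], and [19] recently observed that it had not lowered the communication cost of that task either. To our knowledge, no earlier protocol uses it to aggregate at the compressed size.

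Several of our tools are known. The degree-reduction step is related to Beaver's masking [20] and to gate teleportation in the Clifford hierarchy [21]. The polynomial encoding comes from [22]–[24]. The test is analyzed in the manner of quantum sampling [25], and the doubling of the privacy threshold against superpositions is from [26]. The new elements are an entangled mask for nonlinear maps that users can test locally, and its use to aggregate chosen inputs.

**Organization.** Section III gives the model and Section IV the frameworks. Section V states the results, and Sections VI and VII discuss them and conclude. The appendices prove privacy and the lower bound. We write $[N]=\{1,\dots,N\}$, and logarithms are to base 2.

## III. Problem Formulation

**Clustered FL.** User $i\in[N]$ holds a cluster identity $c_i\in[K]$ and a quantized gradient $\mathbf g_i\in\mathbb F_q^d$. With $\mathbf e_k$ the $k$-th unit vector of $\mathbb F_q^K$, the cluster sums are the rows of

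$$\sum_{i\in[N]}\mathbf e_{c_i}\mathbf g_i^{\mathrm T}.\tag{1}$$

**Compressed updates.** More generally, user $i$ holds $\mathbf x_{i1},\dots,\mathbf x_{iL}\in\mathbb F_q^n$. A public polynomial map $\Phi_i:\mathbb F_q^n\to\mathbb F_q^m$ of total degree at most $R\ge1$ expands each of them. The server should learn

$$\sum_{i\in[N]}\Phi_i(\mathbf x_{il}),\qquad l\in[L].\tag{2}$$

The map $(\mathbf a,\mathbf g)\mapsto\mathbf a\mathbf g^{\mathrm T}$ behind (1) has degree two, as does the product of the factors of a low-rank update.

**Network.** Communication is synchronous. Each user has a classical link to the server, and all parties share an authenticated broadcast channel that delivers the same message to everyone. The server can also send quantum registers to each user without noise. Honest users can store these for one round and measure them as prescribed. There is no initial correlated randomness or entanglement.

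A *symbol* is an element of the field or a quantum register with one basis state per field element. The *traffic* of a user is everything it sends or receives, including every broadcast. The *total communication* counts each message once, so a broadcast is charged once, as in [1]. Both measures include offline phases.

**Threat model.** The server colludes with at most $T<N$ users. The set $\mathcal H$ of honest users thus has size at least $h\triangleq N-T$. The coalition has unlimited quantum memory and computing power. Unless stated otherwise, it may deviate arbitrarily. This is important for a fair comparison, since trusting the server to prepare the right state would resemble trusting a classical server to erase its records.

**Information-theoretic secure aggregation.** A protocol is *$\varepsilon$-correct* if, on every input, an honest execution gives the server (2) with probability at least $1-\varepsilon$. Let $\rho(\mathbf x)$ be the final state of the coalition when the honest inputs are $\mathbf x$. A protocol is *$\varepsilon$-private* if, for every coalition and strategy,

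$$\tfrac12\|\rho(\mathbf x)-\rho(\mathbf x')\|_1\le\varepsilon\quad\text{whenever}\quad\sum_{i\in\mathcal H}\Phi_i(\mathbf x_{il})=\sum_{i\in\mathcal H}\Phi_i(\mathbf x'_{il})\ \text{ for all } l.\tag{3}$$

It is *$\varepsilon$-secure* if both properties hold. For classical passive adversaries and $\varepsilon=0$, (3) is the mutual-information condition of [1], imposed for all input distributions. We do not require a correct output when the coalition deviates.

## IV. Secure Aggregation with Entangled Masks

### A. Entangled Mask Aggregation (EMA)

EMA has three ingredients. An entangled state aggregates the expansions of *random* inputs. Finite differences reduce the actual inputs to $R$ such random aggregations. Finally, the inputs are encoded over many copies, so that some copies can be tested and a few dishonest ones do no harm.

Fix a security parameter $\lambda\ge\log(2R)$ and a test rate $0<p\le1/(4R)$. Set

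$$s=\Big\lceil\frac mh\Big\rceil,\qquad b=\Big\lceil\frac{4\lambda N}{ph}\Big\rceil,\qquad\tau=2Rb,\qquad M=2R(L+\tau).\tag{4}$$

Assume $q\ge\max\{N,M+L\}$. Choose distinct public points $\alpha_1,\dots,\alpha_M,\beta_1,\dots,\beta_L$ and a nontrivial additive character $\chi$ of $\mathbb F_q$. For distinct $\theta_1,\dots,\theta_N\in\mathbb F_q$, let $\mathbf G_i\in\mathbb F_q^{m\times s}$ map $\mathbf z$ to the first $m$ entries of $(\mathbf z,\theta_i\mathbf z,\dots,\theta_i^{h-1}\mathbf z)$. By the Vandermonde property, the columns of any $h$ of these matrices span $\mathbb F_q^m$.

**Encoding.** User $i$ draws a uniformly random polynomial $P_i$ of degree at most $L+\tau-1$, with coefficients in $\mathbb F_q^n$, subject to $P_i(\beta_l)=\mathbf x_{il}$ for all $l$. For each copy $t\in[M]$ it sets

$$\mathbf x_{it}^{(0)}=P_i(\alpha_t),\qquad f_{it}^{(0)}=\Phi_i.$$

The set of live copies is initially $\mathcal A_0=[M]$. Each round $r=1,\dots,R$ has four steps. A missing register is replaced by the zero state, and a missing or malformed broadcast causes an abort.

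**1) Distribution.** For $t\in\mathcal A_{r-1}$ and $\mathbf v=(\mathbf x,\mathbf z)\in\mathbb F_q^{n+s}$, define

$$F_{it}^{(r)}(\mathbf v)=f_{it}^{(r-1)}(\mathbf x)+\mathbf G_i\mathbf z.$$

For each such $t$, the server prepares

$$q^{-N(n+s)/2}\sum_{\mathbf v_1,\dots,\mathbf v_N}|\mathbf v_1\rangle\cdots|\mathbf v_N\rangle\,\Big|\sum_{i\in[N]}F_{it}^{(r)}(\mathbf v_i)\Big\rangle.\tag{5}$$

It sends the $i$-th register to user $i$ and keeps the last one.

**2) Challenge.** After step 1 has ended, each user marks each live copy independently with probability $p/N$ and broadcasts its marks. Everyone aborts if there are more than $2pM$ marks in all. Otherwise, let $\mathcal A_r$ be the set of unmarked live copies.

**3) Test.** For each marked copy $t$, the server measures its register in the Fourier basis $\{q^{-m/2}\sum_{\mathbf y}\chi(-\mathbf u\cdot\mathbf y)|\mathbf y\rangle\}_{\mathbf u}$ and broadcasts the outcome $\mathbf u$. This leaves the users in the product of the states

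$$|\phi_{it}(\mathbf u)\rangle=q^{-(n+s)/2}\sum_{\mathbf v}\chi\big(\mathbf u\cdot F_{it}^{(r)}(\mathbf v)\big)|\mathbf v\rangle.\tag{6}$$

User $i$ measures the projector onto (6) for each marked copy, and broadcasts whether all its tests succeeded. Everyone aborts if any user reports a failure.

**4) Degree reduction.** The registers of each copy $t\in\mathcal A_r$ are measured in the standard basis. User $i$ obtains $\mathbf v_{it}^{(r)}=(\mathbf x_{it}^{(r)},\mathbf z_{it}^{(r)})$, and the server obtains $\mathbf y_t^{(r)}=\sum_iF_{it}^{(r)}(\mathbf v_{it}^{(r)})$. User $i$ sends the server

$$\boldsymbol\delta_{it}^{(r)}=\mathbf x_{it}^{(r-1)}-\mathbf x_{it}^{(r)},$$

and both of them set

$$f_{it}^{(r)}(\mathbf x)=f_{it}^{(r-1)}\big(\mathbf x+\boldsymbol\delta_{it}^{(r)}\big)-f_{it}^{(r-1)}(\mathbf x).\tag{7}$$

**Decoding.** A finite difference lowers the degree, so $f_{it}^{(R)}$ is a constant known to the server. Evaluating (7) at $\mathbf x_{it}^{(r)}$ and summing over $r$ gives, for $t\in\mathcal A_R$,

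$$\Phi_i(P_i(\alpha_t))=\sum_{r=1}^Rf_{it}^{(r-1)}\big(\mathbf x_{it}^{(r)}\big)+f_{it}^{(R)}.\tag{8}$$

At most $2pMR\le M/2$ copies were marked, so $|\mathcal A_R|\ge R(L+\tau)$. This exceeds the degree of $\Phi_i\circ P_i$. With $\mu_{lt}$ the Lagrange coefficients for the points $\{\alpha_t\}_{t\in\mathcal A_R}$, we therefore have

$$\Phi_i(\mathbf x_{il})=\sum_{t\in\mathcal A_R}\mu_{lt}\,\Phi_i(P_i(\alpha_t)).\tag{9}$$

User $i$ sends $\boldsymbol\zeta_{il}=\sum_{t\in\mathcal A_R}\mu_{lt}\sum_r\mathbf z_{it}^{(r)}$ for each $l$. The server outputs

$$\sum_{t\in\mathcal A_R}\mu_{lt}\Big(\sum_{r=1}^R\mathbf y_t^{(r)}+\sum_{i\in[N]}f_{it}^{(R)}\Big)-\sum_{i\in[N]}\mathbf G_i\boldsymbol\zeta_{il}.\tag{10}$$

**Remark 1.** *The long register in (5) never leaves the server. The test certifies that the amplitudes of the honest registers depend only on the sum of their expansions. A server that has recorded an individual mask has destroyed the coherence that the test checks.*

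### B. Dropout-Resilient Clustered Aggregation (DRCA)

DRCA works in the setting of [1]. Users have private peer links, all of them complete the offline phase, and at most $D<N-T$ drop out online. The dropout pattern does not depend on the inputs or on the randomness of the protocol. EMA is used offline, and the online phase is classical.

Let $K\le h$ and $\ell=\lfloor(N-T-D+1)/2\rfloor$. Split $\mathbf g_i$ into shards $\mathbf g_{i1},\dots,\mathbf g_{i\ell}$ of length $d'=\lceil d/\ell\rceil$, padding with zeros. In this subsection, $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_\ell$ are distinct public points, and $\boldsymbol\gamma_i=(1,\alpha_i,\dots,\alpha_i^{K-1})^{\mathrm T}$.

**Offline.** User $i$ draws uniform vectors $\mathbf a_i,\mathbf b_i\in\mathbb F_q^K$ and four uniformly random polynomials:

- $A_i$ and $B_i$, with values in $\mathbb F_q^K$ and degree at most $\ell+T-1$, subject to $A_i(\beta_l)=\mathbf a_i$ and $B_i(\beta_l)=\mathbf b_i$ for all $l$;
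- $Q_i$ and $Z_i$, with values in $\mathbb F_q^{d'}$ and degrees at most $\ell+T-1$ and $2\ell+T-2$, respectively.

It sends their values at $\alpha_j$ to each user $j$. The parties then run EMA so that the server obtains

$$\mathbf Y_l=\sum_{i\in[N]}\big(\mathbf a_iQ_i(\beta_l)^{\mathrm T}+\boldsymbol\gamma_iZ_i(\beta_l)^{\mathrm T}\big),\qquad l\in[\ell].\tag{11}$$

**Online.** First, user $i$ sends the server $\mathbf y_i=\mathbf e_{c_i}-\mathbf b_i$ and $\mathbf x_{il}=\mathbf g_{il}-Q_i(\beta_l)$ for all $l$. The server announces the set $\mathcal U_1$ of users whose messages arrived.

Second, let $C_i=B_i-A_i$ for $i\in\mathcal U_1$, and $C_i=-A_i$ otherwise. Each surviving user $j$ sends $C_i(\alpha_j)$ for all $i\in[N]$. The server interpolates these polynomials and computes

$$\mathbf w_i=\begin{cases}\mathbf y_i+C_i(\beta_1)=\mathbf e_{c_i}-\mathbf a_i,&i\in\mathcal U_1,\\ C_i(\beta_1)=-\mathbf a_i,&i\notin\mathcal U_1.\end{cases}$$

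Third, for $i\in\mathcal U_1$ let $X_i$ be the polynomial of degree at most $\ell-1$ with $X_i(\beta_l)=\mathbf x_{il}$. The server sends user $j$ all the vectors $\mathbf w_i$ and $X_i(\alpha_j)$. User $j$ returns the value at $\alpha_j$ of

$$W=\sum_{i\in\mathcal U_1}B_iX_i^{\mathrm T}+\sum_{i\in[N]}\big(\mathbf w_iQ_i^{\mathrm T}-\boldsymbol\gamma_iZ_i^{\mathrm T}\big).\tag{12}$$

The server interpolates $W$. Substituting (11) and (12) shows that

$$W(\beta_l)+\mathbf Y_l+\sum_{i\in\mathcal U_1}\mathbf y_i\mathbf x_{il}^{\mathrm T}=\sum_{i\in\mathcal U_1}\mathbf e_{c_i}\mathbf g_{il}^{\mathrm T},\tag{13}$$

which gives the cluster sums over $\mathcal U_1$.

**TABLE I.** Per-user traffic in symbols, offline and online together, for $K\le N-T-D$ and large $d$.

| Protocol | Traffic | Dropouts | Coalition |
|---|---|---|---|
| CSGS, CMGA, SAMC [1] | $\Omega\big(NKd/(N-T-D)\big)$ | $D$ | passive |
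| Any classical protocol without trusted setup, $N/2\le T\le N-2$ | $\Omega\big(NKd/(N-T)\big)$ on average | even with none | passive |
| EMA | $O(d)$ | none | arbitrary |
| DRCA | $O\big(Nd/(N-T-D)\big)$ | $D$ | passive outside EMA |

## V. Theoretical Analysis

We begin with the guarantees of EMA for the general task (2).

**Theorem 1.** *EMA with parameters (4) is $2^{-\lambda}$-correct. In a run without abort, each user exchanges $O(R^2(L+\tau)(n+m/h))$ symbols with the server. All broadcasts together contain $O(pR^2(L+\tau)m+RN)$ symbols.*

*Proof.* (Correctness) In an honest execution every test succeeds, by (6). The number of marks in a round is a sum of independent indicators with mean at most $pM$, and $pM\ge16\lambda$. By the Chernoff bound, the probability of an abort is at most $Re^{-pM/3}\le2^{-\lambda}$. Without an abort, the terms involving $\mathbf G_i$ cancel in (10), and (8) and (9) show that the output is (2).

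(Communication) A user receives at most $RM(n+s)$ quantum symbols and sends at most $RMn+Ls$ classical symbols. The broadcasts of one round consist of at most $2pM$ marks, at most $2pM$ vectors of length $m$, and $O(N)$ control bits. A mark fits in one symbol since $q\ge M$. □

**Theorem 2.** *(Information-theoretic privacy) EMA with parameters (4) is $2^{-\lambda}$-private against the server and any $T$ users, whatever quantum strategy they follow.*

*Proof.* See Appendix A. □

The next three theorems hold for every $q$. If $q$ is too small for a framework, we use the smallest extension field that is large enough. Several gradient coordinates are then packed into one symbol, which preserves their sums. Costs are stated in bits and qubits together.

**Theorem 3.** *Let $\lambda\ge2$. Without dropouts, (1) can be computed $2^{-\lambda}$-securely with per-user traffic*

$$O\Big(\Big(1+\frac K{N-T}\Big)\big(d\log q+\lambda KN\log(\lambda KNq)\big)\Big).$$

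*Proof.* Take $R=2$ and $p=1/(8K)$, so that $\tau=O(\lambda KN/h)$, and let $L=\tau$. Split $\mathbf g_i$ into $L$ shards of length $d_0=\lceil d/L\rceil$. Apply EMA to $\Phi_i(\mathbf a,\mathbf g)=\mathbf a\mathbf g^{\mathrm T}$, pairing $\mathbf e_{c_i}$ with each shard. Then $n=K+d_0$, $m=Kd_0$ and $Ld_0\le d+\tau$.

By Theorem 1, a user exchanges $O((1+K/h)d+\tau K)$ symbols with the server, and all broadcasts contain $O(d+\tau+N)$ symbols. The sum is $O((1+K/h)(d+\lambda KN))$. The field needs only $O(\lambda KN)$ elements, so passing to an extension gives the stated bound. □

**Remark 2.** *For $K\le N-T$, the leading term is optimal up to a constant. If all other gradients are zero, the server recovers $\mathbf g_i$. Holevo's bound for two-way communication [27] then forces user $i$ to exchange $\Omega(d\log q)$ qubits.*

**Theorem 4.** *Let $\Phi_i:\{0,1\}^n\to\mathbb F_q^m$ be arbitrary public maps, and let $\lambda\ge\log(2n)$. Without dropouts or limits on computation, $\sum_i\Phi_i(\mathbf x_i)$ can be computed $2^{-\lambda}$-securely with total communication*

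$$O\big(N\cdot\lambda n^5(N/h)^2\log(\lambda nNq)\big),$$

*for every $m$. For a suitable batch of $O(\lambda n^2N^2/h)$ such sums, the per-user traffic is $O(n^3(N/h)\log(\lambda nNq))$ per sum.*

*Proof.* The sum takes at most $2^{nN}$ values. A random linear map $\mathbb F_q^m\to\mathbb F_q^{2nN}$ identifies two given values with probability at most $2^{-2nN}$. By a union bound, some linear map $\mathbf S$ is injective on all of them. Replace $\Phi_i$ by $\mathbf S\Phi_i$. The server can still decode, and equal honest sums remain equal, so privacy is preserved. We may thus assume $m=2nN$.

Every function on $\{0,1\}^n$ extends to a multilinear polynomial, so we may take $R=n$. For one sum, choose $L=1$ and $p=1/(4n)$, which gives $\tau=O(\lambda n^2N/h)$. Theorem 1 gives $O(\lambda n^5(N/h)^2)$ symbols per user and $O(\lambda n^4N^2/h)$ broadcast symbols.

For a batch, choose $p=1/(4nN)$ and $L=\tau=O(\lambda n^2N^2/h)$. Theorem 1 now gives $O(Ln^3N/h)$ symbols per user and $O(Ln^2)$ broadcast symbols. In both cases, a symbol of the extension field has $O(\log(\lambda nNq))$ bits. □

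**Theorem 5.** *Let $K\le N-T$, $T+D<N$ and $\lambda\ge2$. In the setting of Section IV-B, DRCA computes the cluster sums over $\mathcal U_1$ with failure probability at most $2^{-\lambda}$ and per-user traffic*

$$O\Big(\frac{Nd\log q}{N-T-D}+\lambda KN\log(\lambda Nq)\Big).$$

*It is $2^{-\lambda}$-private, with the sums in (3) taken over $\mathcal H\cap\mathcal U_1$, against coalitions that follow the protocol outside EMA. This holds even if the messages of dropped users arrive later.*

*Proof.* (Recovery threshold) The polynomials $C_i$ and $W$ have degree at most $2\ell+T-2$, and $2\ell+T-1\le N-D$. Both interpolations therefore succeed, and (13) gives the output.

(Communication) Outside EMA, a user exchanges $O(NK+Nd')$ symbols. Run EMA with parameter $\lambda+1$ on the degree-two maps $(\mathbf a,\mathbf r,\mathbf z)\mapsto\mathbf a\mathbf r^{\mathrm T}+\boldsymbol\gamma_i\mathbf z^{\mathrm T}$. The vectors $\mathbf r$ and $\mathbf z$ have length $\ell d'=O(d+N)$. Sharding them as in Theorem 3 gives traffic of $O(d+\lambda KN)$ symbols.

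(Privacy) See Appendix B. □

We now compare with classical protocols. These may use private links between all pairs of parties, independent local randomness, and any finite number of rounds. Communication with the server is free, and hence so is broadcast. Let $E_{ij}$ be the transcript of the link between users $i$ and $j$. As in [10], we measure its cost by its entropy, which bounds its expected length from below when messages are fixed-length or prefix-free.

**Theorem 6.** *Let $N/2\le T\le N-2$ and $K\le N/2$. Consider a classical protocol for (1), without trusted setup, that is $\frac1{100}$-secure against passive coalitions. Under independent uniform inputs,*

$$\sum_{i<j}H(E_{ij})\ \ge\ \frac{N(N-1)}{8(N-T-1)}\,Kd\log q.$$

*Proof.* See Appendix C. □

**Remark 3.** *Letting silence carry information changes little. A binary string of mean length $\mu$ has entropy at most $\mu\log(2e(1+1/\mu))$. By concavity, if $C$ bits are sent in expectation over $S$ slots, one per directed link and round, then $\sum H(E_{ij})\le C\log(2e(1+S/C))$. With polynomially many rounds, random communication graphs thus gain at most a factor $O(\log N)$ over the bound.*

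**Corollary 1.** *In the models above and without dropouts, the following separations hold.*

1. *Let $N/2\le T\le N-2$, $K\le N-T$, $\lambda\ge2$ and $d\ge\lambda KN\log(\lambda N)$. EMA has per-user traffic $O(d\log q)$. The average classical cost is larger by a factor $\Omega(NK/(N-T))$, which is $\Omega(N)$ when $K=N-T$.*
2. *Let $N=2^n\ge4$, $T=K=N/2$, $d=1$ and $q=2$, so that each input has $n$ bits. EMA has total communication $O(Nn^7)$ with error $1/N$. The classical cost is at least $N2^n/8$.*

*Proof.* The first part combines Theorems 3 and 6. The second combines Theorem 4, for $\lambda=n$, with Theorem 6. □

## VI. Discussion

Without privacy, a classical user simply sends $(c_i,\mathbf g_i)$. The advantage in Corollary 1 therefore concerns the cost of privacy alone, and it holds for a function defined on all inputs. The classical bound does not cover trusted dealers or computational assumptions, and EMA uses neither.

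Our results are theoretical. EMA aborts after a single failed test, so noisy links would require error correction or a test that tolerates errors. Privacy relies on all honest users seeing the same broadcasts. An active coalition can force an abort or corrupt the output, although it learns no more than the honest sums. In Theorem 4, evaluating the maps and inverting $\mathbf S$ may take exponential time.

## VII. Conclusions

With noiseless quantum links from an untrusted server, up to $N-T$ cluster sums of long gradients can be aggregated privately at a constant multiple of the cost of sending the gradients in the clear. Without an honest majority or trusted setup, classical protocols lose at least a factor of order $K$. Two questions remain open: whether the term $K/(N-T)$ in Theorem 3 is necessary, and whether one protocol of the same cost can handle both dropouts and arbitrary deviations.

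## Appendix A: Information-Theoretic Privacy of EMA

Fix $\mathcal H$ and a strategy of the coalition. We give the coalition the classical transcript and a purification of all its operations, which can only increase the distance in (3). Each classical message it sends then corresponds to one Kraus operator.

**The tested subspace.** Fix the history before round $r$ and a live copy $t$. For a standard basis vector $\mathbf v=(\mathbf v_i)_{i\in\mathcal H}$ of the honest registers of this copy, put

$$\sigma_t^{(r)}(\mathbf v)=\sum_{i\in\mathcal H}F_{it}^{(r)}(\mathbf v_i).$$

Let $\Pi_t$ project onto the states whose amplitude at $\mathbf v$ depends only on $\sigma_t^{(r)}(\mathbf v)$. This projector has two properties.

(a) For every $\mathbf u$, the state $\bigotimes_{i\in\mathcal H}|\phi_{it}(\mathbf u)\rangle$ lies in its range. Indeed, the amplitudes of this state are proportional to $\chi(\mathbf u\cdot\sigma_t^{(r)}(\mathbf v))$.

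(b) The functional $\langle\mathbf v|\Pi_t$ depends only on $\sigma_t^{(r)}(\mathbf v)$, since $\Pi_t$ averages over each level set of $\sigma_t^{(r)}$.

For a set $\mathcal B$ of live copies, define

$$\Gamma_{\mathcal B}=\bigotimes_{t\in\mathcal B}(I-\Pi_t)\otimes\bigotimes_{t\notin\mathcal B}\Pi_t.$$

These projectors are mutually orthogonal and sum to the identity. Let $\Lambda_r=\sum_{|\mathcal B|\le b}\Gamma_{\mathcal B}$, formed over the copies in $\mathcal A_r$.

**Lemma 1.** *The probability that round $r$ reaches step 4, and that a measurement $\{\Lambda_r,I-\Lambda_r\}$ made at that point gives $I-\Lambda_r$, is at most $e^{-4\lambda}$.*

*Proof.* Decompose the joint state after step 1 as $\Psi=\sum_{\mathcal B\subseteq\mathcal A_{r-1}}\Gamma_{\mathcal B}\Psi$. In steps 2 and 3, the coalition acts only on its own registers. On a branch that reaches step 4, the honest registers of each marked copy are projected onto a state as in (a). The vector $\mathbf u$ is the same for all honest users because it was broadcast.

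The operator of such a branch therefore commutes with every $\Gamma_{\mathcal B}$, and it annihilates $\Gamma_{\mathcal B}\Psi$ if $\mathcal B$ contains a marked copy. Hence the components contribute separately, and only those with $|\mathcal B|>b$ contribute to the event. The honest marks are fresh coins, so they miss $\mathcal B$ with probability at most $(1-p/N)^{h|\mathcal B|}$. The probability in question is at most

$$\sum_{|\mathcal B|>b}\|\Gamma_{\mathcal B}\Psi\|^2(1-p/N)^{h|\mathcal B|}\le e^{-phb/N}\le e^{-4\lambda}.\qquad\square$$

**The truncated execution.** Modify the execution by applying $\Lambda_r$ just before step 4 of each round, without renormalizing. For any vector $\psi$ and projector $\Lambda$,

$$\tfrac12\|\psi\psi^\dagger-\Lambda\psi\psi^\dagger\Lambda\|_1\le\|\psi\|\,\|(I-\Lambda)\psi\|.$$

Sum this over the classical branches and apply Cauchy–Schwarz and Lemma 1. One insertion changes the state by at most $e^{-2\lambda}$ in trace distance, and later operations cannot increase that distance. The real and truncated final states are thus within $Re^{-2\lambda}\le2^{-\lambda-1}$.

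It remains to show that inputs $\mathbf x$ and $\mathbf x'$ as in (3) give *identical* truncated final states. In steps 1–3, honest users use only the transcript, the received registers and fresh coins. So the part of the final state that aborts in round $j+1$ is the image, under an input-independent map, of the coalition's state after $j$ completed rounds. It suffices to compare these states for each $j\le R$, including the messages $\boldsymbol\zeta_{il}$ when $j=R$.

**Reduction to counting.** Fix a transcript $\omega$ of $j$ completed rounds. It determines the live sets, the honest users' maps $f_{it}^{(r)}$, and the Kraus operators of the coalition. Let $V_r$ be the linear map that describes steps 1–3 of round $r$ along $\omega$. It maps the coalition's space to that space tensored with the honest registers in $\mathcal A_r$. It includes the test projections and the square root of the probability of the honest marks.

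Let $v=(v^{(1)},\dots,v^{(j)})$ list the honest outcomes of step 4, and define

$$\psi_\omega(v)=\big(\langle v^{(j)}|\Lambda_jV_j\big)\cdots\big(\langle v^{(1)}|\Lambda_1V_1\big)\psi_0,$$

where $\psi_0$ is the initial state of the coalition. The part of its state that belongs to $\omega$ is

$$\rho_\omega(\mathbf x)=q^{-n\tau|\mathcal H|}\sum_{(P,v)\in\Omega_\omega(\mathbf x)}\psi_\omega(v)\psi_\omega(v)^\dagger.\tag{14}$$

Here $\Omega_\omega(\mathbf x)$ is the set of pairs in which $P=(P_i)_{i\in\mathcal H}$ encodes $\mathbf x$, and the honest messages $\boldsymbol\delta$ and $\boldsymbol\zeta$ computed from $(P,v)$ agree with $\omega$. The inputs enter (14) only through this set.

Write $\sigma(v)$ for the list of the sums $\sigma_t^{(r)}$ over all $r\le j$ and $t\in\mathcal A_r$. Write $v_{\mathcal B}$ for all outcomes, in all rounds, that belong to copies in $\mathcal B$. Expand each $\Lambda_r$ into its terms. By (b), $\psi_\omega(v)$ is a sum of vectors, each depending only on $\sigma(v)$ and on the outcomes in at most $Rb$ copies. A product of two such vectors involves at most $2Rb=\tau$ copies. Hence

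$$\psi_\omega(v)\psi_\omega(v)^\dagger=\sum_{|\mathcal B|\le\tau}O_{\omega,\mathcal B}\big(\sigma(v),v_{\mathcal B}\big)\tag{15}$$

for operator-valued functions $O_{\omega,\mathcal B}$ that do not depend on the inputs.

**Lemma 2.** *For each $\mathcal B\subseteq[M]$ with $|\mathcal B|\le\tau$, there is a bijection $\Omega_\omega(\mathbf x)\to\Omega_\omega(\mathbf x')$ that preserves $\sigma(v)$ and $v_{\mathcal B}$.*

*Proof.* For $i\in\mathcal H$, fix a polynomial $\Delta_i$ of degree at most $L+\tau-1$ with $\Delta_i(\beta_l)=\mathbf x'_{il}-\mathbf x_{il}$ for all $l$ and $\Delta_i(\alpha_t)=0$ for $t\in\mathcal B$. Since $|\mathcal H|\ge h$, there are matrices $\mathbf J_i$ with $\sum_{i\in\mathcal H}\mathbf G_i\mathbf J_i=\mathbf I$. Given $(P,v)$, set

$$\widetilde P_i=P_i+\Delta_i,\qquad\widetilde{\mathbf x}_{it}^{(r)}=\mathbf x_{it}^{(r)}+\Delta_i(\alpha_t),\qquad\widetilde{\mathbf z}_{it}^{(r)}=\mathbf z_{it}^{(r)}+\mathbf J_i\boldsymbol\eta_t^{(r)},$$

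where

$$\boldsymbol\eta_t^{(r)}=\sum_{i\in\mathcal H}\Big(f_{it}^{(r-1)}\big(\mathbf x_{it}^{(r)}\big)-f_{it}^{(r-1)}\big(\widetilde{\mathbf x}_{it}^{(r)}\big)\Big).$$

For fixed $i$ and $t$, all the vectors $\mathbf x_{it}^{(r)}$, including the one for $r=0$, move by the same amount. So the messages $\boldsymbol\delta$ are unchanged. The shift of $\mathbf z$ restores each $\sigma_t^{(r)}$. For $t\in\mathcal B$ all shifts vanish, so $v_{\mathcal B}$ is unchanged.

If $j=R$, the message $\boldsymbol\zeta_{il}$ changes by $\mathbf J_i\sum_{t\in\mathcal A_R}\mu_{lt}\sum_r\boldsymbol\eta_t^{(r)}$. Both pairs satisfy (8) with the same constants $f_{it}^{(R)}$. Together with (9), this gives

$$\sum_{t\in\mathcal A_R}\mu_{lt}\sum_{r=1}^R\boldsymbol\eta_t^{(r)}=\sum_{i\in\mathcal H}\big(\Phi_i(\mathbf x_{il})-\Phi_i(\mathbf x'_{il})\big)=0.$$

The new pair thus lies in $\Omega_\omega(\mathbf x')$. The same construction with $-\Delta_i$ is the inverse map. □

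Substitute (15) into (14) and apply Lemma 2 to each $\mathcal B$ separately. This gives $\rho_\omega(\mathbf x)=\rho_\omega(\mathbf x')$ for every $\omega$. Adding the two truncation errors proves Theorem 2. □

## Appendix B: Information-Theoretic Privacy of DRCA

Fix the dropout pattern, and the inputs and classical randomness of the coalition. Let $\mathbf Y^{\mathcal H}$ be the contribution of the honest users to (11). Allowing for late messages, the view outside EMA is determined by:

- the values of the honest polynomials at the colluders' points;
- all the vectors $\mathbf y_i$ and $\mathbf x_{il}$;
- the polynomials $C_i$ and $W$.

By Theorem 2, replacing the honest inputs to EMA by a canonical choice with the same $\mathbf Y^{\mathcal H}$ changes the final state by at most $2^{-\lambda-1}$. After this replacement, the final state is a fixed function of the listed data and $\mathbf Y^{\mathcal H}$. It suffices to show that these have the same joint law for two inputs $(c,\mathbf g)$ and $(c',\mathbf g')$ with equal cluster sums over $\mathcal H\cap\mathcal U_1$.

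For $i\in\mathcal H$, choose polynomials $\Delta B_i$ and $\Delta Q_i$ of degree at most $\ell+T-1$ that vanish at the colluders' points and satisfy

$$\Delta B_i(\beta_l)=\mathbf e_{c'_i}-\mathbf e_{c_i},\qquad\Delta Q_i(\beta_l)=\mathbf g'_{il}-\mathbf g_{il}.$$

When passing to the second input, add them to $B_i$ and $Q_i$. If $i\in\mathcal U_1$, also add $\Delta B_i$ to $A_i$. Then $\mathbf y_i$, $\mathbf x_{il}$, $C_i$ and $\mathbf w_i$ are unchanged, while $W$ changes by

$$\Delta W=\sum_{i\in\mathcal H\cap\mathcal U_1}\Delta B_iX_i^{\mathrm T}+\sum_{i\in\mathcal H}\mathbf w_i\Delta Q_i^{\mathrm T}.$$

This polynomial has degree at most $2\ell+T-2$ and vanishes at the colluders' points. Since $K\le h$, the honest vectors $\boldsymbol\gamma_i$ span $\mathbb F_q^K$. A fixed linear rule therefore writes $\Delta W=\sum_{i\in\mathcal H}\boldsymbol\gamma_i\Delta Z_i^{\mathrm T}$, where each $\Delta Z_i$ obeys the same degree bound and vanishes at the same points. Adding $\Delta Z_i$ to $Z_i$ restores $W$. By (13), $\mathbf Y^{\mathcal H}$ is then unchanged as well.

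All shifts depend only on quantities that they preserve. They thus define a bijection of the uniformly distributed honest randomness, and the two laws agree. □

## Appendix C: The Classical Lower Bound

Let $\varepsilon=1/100$ and $\nu=d\log q\ge1$, and note that $2\le h\le N/2$. Fix a set $\mathcal H$ of $h$ users and distinct $i,j\in\mathcal H$. Partition the users into sets $\mathcal A\ni i$ and $\mathcal B\supseteq\mathcal H\setminus\{i\}$ of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Both sizes lie between $K$ and $T$.

Let $S_{\mathcal A}$ and $S_{\mathcal B}$ be the contributions of the two sides to (1). Let $E$ collect the transcripts between $i$ and $\mathcal H\setminus\{i\}$. Let $Z$ consist of the server's view and the transcripts of all other links between $\mathcal A$ and $\mathcal B$. We show that $(Z,E)$ nearly determines $S_{\mathcal A}$, while $Z$ alone does not.

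**The cut determines the partial sum.** The event that $(Z,E)$ takes a given value is the intersection of three events: one on the inputs and coins of $\mathcal A$, one on those of $\mathcal B$, and one on the coins of the server. So $S_{\mathcal A}$ and $S_{\mathcal B}$ are independent given $(Z,E)$. Sample a fresh copy of $S_{\mathcal B}$ given $(Z,E)$ and subtract it from the server's output. The result equals $S_{\mathcal A}$ with probability at least $1-\varepsilon$. By Fano's inequality,

$$H(S_{\mathcal A}\mid Z,E)\le0.081+\varepsilon K\nu\le0.1K\nu.\tag{16}$$

**The rest of the cut hides it.** Condition on the cluster identities. Call cluster $k$ *shared* if it has members $i'\in\mathcal A$ and $j'\in\mathcal B$, and fix such a pair. Let $\Theta_k$ consist of the identities, the sum $\mathbf g_{i'}+\mathbf g_{j'}$, and all other gradients. Given $\Theta_k$, the vector $\mathbf g_{i'}$ is uniform. Any two inputs with the same $\Theta_k$ are joined by five moves:

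1. Swap the inputs of $i'$ and $i$.
2. Swap the inputs of $j'$ and $j$.
3. Add a vector to the gradient of $i$ and subtract it from that of $j$.
4. Swap the inputs of $j'$ and $j$ again.
5. Swap the inputs of $i'$ and $i$ again.

The variable $Z$ is visible to the server together with any one of $\mathcal B$, $\mathcal A$ and $[N]\setminus\mathcal H$. Privacy against the first coalition covers moves 1 and 5, and privacy against the second covers moves 2 and 4. Privacy against the third covers move 3, because $i$ and $j$ are then both in cluster $k$. The law of $Z$ therefore changes by at most $5\varepsilon$ in total variation.

A distribution on $Q\ge2$ points at total variation distance $\xi$ from uniform has relative entropy at most $2\xi\log Q$ from uniform. To see this, apply the convexity bound $t\log t\le(t-1)_+\frac Q{Q-1}\log Q$, valid for $0\le t\le Q$, to its likelihood ratio. Given $\Theta_k$, the posterior of $\mathbf g_{i'}$ after observing $Z$ is on average within $5\varepsilon$ of uniform. Hence

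$$H(\mathbf g_{i'}\mid Z,\Theta_k)\ge(1-10\varepsilon)\nu=0.9\nu.$$

The variable $\Theta_k$ determines every row of $S_{\mathcal A}$ except row $k$, which is a known shift of $\mathbf g_{i'}$. Each cluster is shared with probability at least $(1-1/e)^2>0.39$. The chain rule over the rows now gives

$$H(S_{\mathcal A}\mid Z)\ge0.39\cdot0.9\,K\nu>0.35K\nu.\tag{17}$$

**Averaging.** By (16) and (17),

$$\sum_{j\in\mathcal H\setminus\{i\}}H(E_{ij})\ge I(S_{\mathcal A};E\mid Z)\ge K\nu/4.$$

Averaging over the sets $\mathcal H\ni i$ gives $\sum_{j\ne i}H(E_{ij})\ge\frac{N-1}{4(h-1)}K\nu$. Summing over $i$ counts each link twice, which proves Theorem 6. □
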